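# Distributed Gaussian Mean Testing with a Noisy Seed: coins, codes, and Rényi capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ users holds one sample from $\mathcal G(\mu,\mathbb I_d)$ and sends $\ell\le d$ bits to a referee, who must tell $\mu=0$ from $\|\mu\|_2\ge\varepsilon$, where $\varepsilon\le1$. Broadcasting a short random seed beforehand is known to reduce the number of users needed. We let each user receive the seed through an independent copy of a noisy channel. For every finite channel, we determine the optimal $n$ within a factor $O(\log^2 d)$, in terms of a coding problem where decoding may fail most of the time.

The answer is explicit in two cases, provided $d$ is at least $\ell$ times the size of the channel's output alphabet and $\varepsilon$ is small enough. With long messages, any channel is worth its Rényi capacity of order $2$ in perfect shared bits, and we determine $n$ up to absolute constants. With one-bit messages, a block of binary symmetric channel uses is worth its Rényi capacity of order $3/2$, up to $O(\log\log d)$ bits. Such a seed can be polynomially more useful than its Shannon capacity suggests.

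## 1 Introduction

Suppose you run a field of seismometers on a glacier and want to know whether the ice has started to move. Each instrument can radio back only a few bits. Those bits go much further if the instruments all listen along the same randomly chosen directions, so you first transmit a short random seed. Reception is poor, however, and every instrument hears a different corruption of it. You could protect the seed with an error-correcting code, at the price of making it shorter.

> *How much is a noisy seed worth, and is correcting its errors the best way to use it?*

**Problem Statement.** Fix $d\ge2$, $\ell\in[d]$, $\varepsilon\in(0,1]$, and a known channel $N(b\mid z)$ between finite alphabets $\mathcal Z$ and $\mathcal B$. A protocol has three steps.

1. The referee draws a seed $Z\in\mathcal Z$ from a distribution of its choice. User $k$ receives $B_k\sim N(\cdot\mid Z)$, independently across users given $Z$.
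2. User $k$ observes an independent sample $X_k\sim\mathcal G(\mu,\mathbb I_d)$. She computes an $\ell$-bit message from $X_k$, $B_k$ and private coins. It reaches the referee without error.
3. The referee decides between $\mu=0$ and $\|\mu\|_2\ge\varepsilon$, using the messages, $Z$ and its own coins.

Let $n^*$ be the least number of users for which some protocol errs with probability at most $1/10$ for every such $\mu$. The noiseless channel on $s$ bits gives the limited public-coin model of Canonne and Nimitt [CN26]. Their protocol uses
$$O\!\left(\frac{d}{\ell\varepsilon^2}\sqrt{\max\bigl(d/2^{\lfloor s/28\rfloor},\,\ell\bigr)}\right)\tag{1}$$
users.

**Our results.** Logarithms are in base $2$. The Rényi capacity of order $\alpha>1$ is
$$C_\alpha(N)=\frac{\alpha}{\alpha-1}\log\max_P\sum_b\Big(\sum_zP(z)N(b\mid z)^\alpha\Big)^{1/\alpha}.$$
It is at least the Shannon capacity, and it equals $s$ for $s$ noiseless bits.

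**Theorem 1.1 (Long messages).** *For every finite channel,*
$$n^*=\Omega\!\left(\min\left\{\frac d{\varepsilon^4},\ \frac{d^{3/2}}{\ell\varepsilon^2\,2^{C_2(N)/2}}\right\}\right).$$
*If $\ell\ge2\log|\mathcal B|+4$ and $d\ge\ell|\mathcal B|$, a matching upper bound holds. All constants are absolute.*

The term $d/\varepsilon^4$ is achievable without a seed. It can be ignored when $\varepsilon\le d^{-1/4}$.

Shorter messages can change the value of the seed. Let $h$ be the binary entropy. For $\gamma\in(0,1/2)$, put
$$\Delta(r)=r\log\frac r\gamma+(1-r)\log\frac{1-r}{1-\gamma},\qquad c_\alpha=1+\frac{\log(\gamma^\alpha+(1-\gamma)^\alpha)}{\alpha-1}.$$
If $N$ flips each of $s$ bits independently with probability $\gamma$, then $C_\alpha(N)=sc_\alpha$.

**Theorem 1.2 (Binary symmetric noise).** *Fix $\gamma\in(0,1/2)$ and let $N$ be this channel, with $s\ge1$. Then*
$$n^*=\widetilde\Theta\!\left(\min\left\{\frac d{\varepsilon^4},\ \frac{d^{3/2}}{\ell\varepsilon^2\,2^{s_{\rm eff}/2}}\right\}\right),$$
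*where $\widetilde\Theta$ hides powers of $\log d$ and constants depending on $\gamma$, and*
$$s_{\rm eff}=\max_{0\le r\le\gamma}\Big[\min\Big\{\log\tfrac d\ell,\ \ s(1-h(r)),\ \ s(1-h(r)-\Delta(r))+\ell\Big\}-2s\Delta(r)\Big].$$
*If $d\ge\ell2^s$, this simplifies to*
$$s_{\rm eff}=\min_{3/2\le\alpha\le2}\Big[sc_\alpha+\frac{2-\alpha}{\alpha-1}\,\ell\Big].\tag{2}$$
*In that case $sc_{3/2}\le s_{\rm eff}\le sc_{3/2}+\ell$, and $s_{\rm eff}=sc_2$ once $\ell\ge s/2$.*

For $\gamma=1/4$, the Shannon capacity per bit is about $0.189$, while $c_{3/2}\approx0.263$ and $c_2\approx0.322$. Take $s=\lfloor\log d\rfloor$, $\ell=1$ and $\varepsilon\le d^{-1/4}$. Then $n^*=\widetilde\Theta(d^{1.368\ldots}/\varepsilon^2)$. If the channel is replaced by its Shannon capacity in perfect bits, Theorem 1.1 shows that $\Omega(d^{1.405\ldots}/\varepsilon^2)$ users are needed. Our protocol instead transmits above capacity, and most users never recover the seed.

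Theorem 1.2 comes from a characterization that covers every finite channel and message length.

**Definition 1.3 (Tagged code).** A *tagged code* consists of codewords $z_1,\dots,z_K\in\mathcal Z$, not necessarily distinct, and a randomized decoder. The decoder maps a received symbol to a guess $J\in[K]$ and a tag $A\in[2^\ell]$. When $z_I$ is sent for a uniform $I\in[K]$, the *score* of the code is
$$\eta=\mathbb E\big[\Pr[J=I\mid I,A]^2\big].$$
Let $\Gamma=\Gamma(N,d,\ell)$ be the maximum of $K\eta^2$ over tagged codes with $K\le d/\ell$.

The tag helps someone who knows $I$ judge whether the guess was right. With $p=\Pr[J=I]$, we have $p^2\le\eta\le p$, and $\eta=p$ if the tag reveals the guess. Also $1\le\Gamma\le d/\ell$.

**Theorem 1.4 (Every channel).** *For every finite channel,*
$$\Omega(n_0/\log d)\le n^*\le O(n_0\log d),\qquad n_0:=\min\left\{\frac d{\varepsilon^4},\ \frac{d^{3/2}}{(\ell+\log d)\,\varepsilon^2\sqrt\Gamma}\right\},$$
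*with absolute constants.*

For $s$ noiseless bits, $\Gamma=\min(2^s,\lfloor d/\ell\rfloor)$. So, up to logarithmic factors and apart from the term $d/\varepsilon^4$, the quantity $2^{\lfloor s/28\rfloor}$ in (1) can be improved to $2^s$ and no further.

Our codes and projections come from the probabilistic method. Unlike [CN26], we make no claim of computational efficiency.

**Related work.** The private- and public-coin rates are due to Acharya, Canonne and Tyagi [ACT20] and to Szabó, Vuursteen and van Zanten [SVZ23]. The closest work is [CN26], which gives upper bounds for a short noiseless seed. Acharya et al. [ACHST20] settled the corresponding noiseless question for discrete distributions. From [ACHST20, SVZ23] we take the strategy of hiding the alternative in a subspace that the protocol observes poorly. We know of no earlier bounds for Gaussian mean testing with a noisy seed.

Imperfectly shared randomness has been studied in communication complexity [BGI14, CGMS15]. There the correlated strings are given to the parties and may be arbitrarily long. Here the channel is finite and the referee may code for it.

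Rényi capacities are known to govern the probability of correct decoding above capacity [Ari73, DK79, Csi95]. Tags extend Forney's erasure option [For68]. Our main new steps are the extraction of a tagged code from an arbitrary protocol (Section 6) and the converse for tagged codes that produces the order $3/2$ (Section 8).

## 2 Preliminaries

**Notation.** We set $L=2^\ell$ and write $\|\cdot\|$ for Euclidean and $L^2$ norms. For a symmetric matrix $H$ and a subspace $V$, $H|_V$ is the restriction of its quadratic form to $V$. Recall that $0\preceq H\preceq H'$ implies $\|H\|_F\le\|H'\|_F$.

**Signs.** Let $\psi(x)=\mathbb E\,\mathrm{sign}(x+g)$ for a standard normal $g$, and apply $\psi$ to vectors coordinatewise. This function is odd, increasing and concave on $[0,\infty)$, with $\psi(1)>1/2$. Hence
$$\|\psi(v)\|^2\ge\tfrac14\min(\|v\|^2,1).\tag{3}$$

**Lemma 2.1 (Inner-product test).** *Let $U,U'$ be i.i.d. with mean $\theta$ and covariance $\Sigma$. Suppose $\tau>0$ and $\|\Sigma\|_F\le10^{-3}\max(\tau,\|\theta\|^2)$. Then comparing $\langle U,U'\rangle$ with $\tau/2$ distinguishes $\theta=0$ from $\|\theta\|^2\ge\tau$ with error at most $1/100$.*

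*Proof.* The statistic has mean $\|\theta\|^2$ and variance $\|\Sigma\|_F^2+2\theta^\top\Sigma\theta$. Apply Chebyshev's inequality. ∎

**Lemma 2.2 (Trimming).** *If $x_1\ge\dots\ge x_K\ge0$ have average $x$, then $K'x_{K'}^2\ge Kx^2/4$ for some $K'\le K$.*

*Proof.* With $g=\max_jjx_j^2$, we have $Kx\le\sum_j\sqrt{g/j}\le2\sqrt{gK}$. ∎

**Private coins.** We use the following special case of [SVZ23, Theorem 3.2].

**Theorem 2.3.** *Without any seed, $O(d/\varepsilon^4)$ users with one sample and one bit each suffice.*

**Information matrices.** Let $Y$ be an $\ell$-bit message computed from $X\sim\mathcal G(0,\mathbb I_d)$. Its *information matrix* is $\mathbb E\big[\mathbb E[X\mid Y]\,\mathbb E[X\mid Y]^\top\big]\preceq\mathbb I_d$. For $v=\mathbb E[X\mid Y=y]$, Jensen's inequality gives
$$e^{\|v\|^2}\le\mathbb E[e^{\langle v,X\rangle}\mid Y=y]\le e^{\|v\|^2/2}/\Pr[Y=y].$$
Therefore
$$\|\mathbb E[X\mid Y=y]\|^2\le2\ln(1/\Pr[Y=y]),\tag{4}$$
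and the information matrix has trace at most $2\ell$.

Given a protocol, let $H_k(z)$ be the information matrix of user $k$ when $z$ is *sent*. Let $G_k(b)$ be her information matrix when $b$ is *received*. Put $H=\sum_kH_k$ and $G=\sum_kG_k$. The bounds above and Jensen's inequality give
$$H(z)\preceq\sum_bN(b\mid z)G(b),\qquad G(b)\preceq n\mathbb I_d,\qquad\operatorname{tr}G(b)\le2n\ell.\tag{5}$$

Our lower bounds rest on the next lemma, proved in Appendix A.

**Lemma 2.4.** *Suppose a protocol with $n\le d/(200\varepsilon^4)$ users has error at most $1/10$. Then every subspace $V$ of dimension at least $d/2$ satisfies $\max_z\|H(z)|_V\|_F>d/(200\varepsilon^2)$.*

## 3 Blockwise compression

We need $K$ projections of rank $O(d/K)$ such that every vector is seen by almost all of them. As in [CN26], each projection is a linear combination of blocks of coordinates. We choose the coefficients by a standard argument in the spirit of Kashin's theorem; see [IS10] for related block constructions.

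**Lemma 3.1.** *There is an absolute constant $\xi\in(0,1]$ with the following property. For every $K\le2d$ there are $D=O(d/K)$, $d'\ge d$, and $D\times d'$ matrices $R_1,\dots,R_K$ with orthonormal rows such that, for every $\mu\in\mathbb R^{d'}$, the set*
$$F(\mu)=\{j:\|R_j\mu\|^2<\xi\|\mu\|^2/K\}$$
*has at most $K/1000$ elements.*

*Proof.* Let $t=1/4000$. The *slab* of $v\in\mathbb R^m$ is the set of unit vectors $g$ with $|\langle g,v\rangle|<t\|v\|/\sqrt m$. It has uniform measure at most $t$. Slabs are intersections of two halfspaces, so they have VC dimension $O(m)$.

By the uniform law of large numbers for VC classes [Ver18, Theorem 8.3.23], $K$ independent uniform points estimate the measures of all slabs with expected maximum error $O(\sqrt{m/K})$. So for an absolute constant $C\ge1$ and $K\ge Cm$, there are unit vectors $g_1,\dots,g_K$ with at most $K/2000$ in any slab. For $m=1$ this holds for every $K$, since slabs are empty.

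Take $m=\max(1,\lfloor K/C\rfloor)$, $D=\lceil d/m\rceil$ and $d'=mD$. Write $\mu=(v_1,\dots,v_D)$ with $v_c\in\mathbb R^m$, and set $(R_j\mu)_c=\langle g_j,v_c\rangle$.

Let $F\subseteq[K]$ have more than $K/1000$ elements. For each $c$, at least half of the vectors $g_j$ with $j\in F$ avoid the slab of $v_c$. The average of $\|R_j\mu\|^2$ over $F$ is therefore at least $t^2\|\mu\|^2/(2m)$. With $\xi=t^2/2$, this rules out $F=F(\mu)$. ∎

Users pad their samples to dimension $d'$ with independent standard normals, and we pad $\mu$ with zeros. Then $R_jX\sim\mathcal G(R_j\mu,\mathbb I_D)$. If $\|\mu\|\ge\varepsilon$, (3) gives
$$\|\psi(R_j\mu)\|^2\ge\xi\varepsilon^2/(4K)\quad\text{for all }j\notin F(\mu).\tag{6}$$

## 4 Long messages

In this section we prove Theorem 1.1. With a long message, a user can tell the referee which projection she used.

**Proposition 4.1.** *Let $K\le2d/\ell$, $2\lceil\log K\rceil\le\ell$ and $\omega\in(0,1]$. Suppose the referee draws a label $I$ and sends $z_I$, and a randomized rule turns the received symbol into $J\in[K]$. Suppose there are vectors $\pi_i\in\mathbb R^K$ such that*

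- *$0\le\pi_i(j)\le\Pr[J=j\mid I=i]$ and $\|\pi_i\|\le\omega$ for all $i,j$;*
- *$\Pr\big[\sum_{j\notin F}\pi_I(j)^2\ge\omega^2/1000\big]\ge0.98$ for every $F\subseteq[K]$ with $|F|\le K/1000$.*

*Then $n^*=O\big(d^{3/2}/(\ell\varepsilon^2\omega\sqrt K)\big)$.*

*Proof.* Take the matrices of Lemma 3.1. Split $[D]$ into $O(d/(K\ell))$ groups of at most $\lceil\ell/2\rceil$ coordinates, and assign $t$ users to each group $S$. Each of them sends her index $J$ and the signs of $(R_JX)_S$.

The referee keeps a message with index $j$ with probability $\pi_I(j)/\Pr[J=j\mid I]$. It places the kept signs at positions $\{j\}\times S$ of a vector in $\mathbb R^{K\times D}$. It sums these vectors and divides by $t$, obtaining $U$. A second set of users provides $U'$.

Condition on $I$. The mean of $U$ is $\theta=(\pi_I(j)\psi(R_j\mu))_{j\in[K]}$. Bounding each user's covariance by her second moment gives
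$$\Sigma\preceq\frac1t\bigoplus_{j,S}\pi_I(j)\Big(\mathbb I_{|S|}+\psi(R_j\mu)_S\,\psi(R_j\mu)_S^\top\Big).$$
Hence $\|\Sigma\|_F\le\sqrt D(\omega+\|\theta\|)/t$.

Put $\tau=\xi\omega^2\varepsilon^2/(4000K)$. Since $\tau\le\omega^2$, we have $\omega+\|\theta\|\le(2\omega/\tau)\max(\tau,\|\theta\|^2)$. So Lemma 2.1 applies with
$$t=\lceil2000\,\omega\sqrt D/\tau\rceil=O\big(\sqrt{Kd}/(\omega\varepsilon^2)\big).$$
Under the null, $\theta=0$. Under the alternative, (6) gives $\|\theta\|^2\ge\tau$ with probability at least $0.98$. The error is at most $0.03$, and the number of users is $O(td/(K\ell))$. ∎

*Proof of Theorem 1.1.* Discard unreachable outputs, and put $M=|\mathcal B|$ and $\chi=2^{C_2(N)}$. By Cauchy–Schwarz, $\chi\le M$. Let $P$ attain the maximum defining $C_2$, and set
$$Q(b)=\chi^{-1/2}\Big(\sum_zP(z)N(b\mid z)^2\Big)^{1/2}.$$
This is a probability distribution. The derivative of the objective from $P$ toward any point mass is nonpositive. This forces $Q>0$ and gives the first relation below; the second is the definition of $Q$.
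$$\sum_b\frac{N(b\mid z)^2}{Q(b)}\le\chi\ \text{ for all }z,\qquad\mathbb E_{Z\sim P}\frac{N(b\mid Z)^2}{Q(b)}=\chi Q(b).\tag{7}$$
Summing the second relation over $b$ shows that the first is an equality on the support of $P$.

**Lower bound.** The matrix $\bar G=\sum_bQ(b)G(b)$ has trace at most $2n\ell$. So it is at most $4n\ell/d$ on a subspace $V$ of dimension at least $d/2$. Restrict all matrices to $V$, and let $x_b=N(b\mid z)/Q(b)$. By (5), (7) and $2x_bx_{b'}\le x_b^2+x_{b'}^2$,
$$\begin{aligned}\|H(z)\|_F^2&\le\sum_{b,b'}Q(b)Q(b')x_bx_{b'}\operatorname{tr}(G(b)G(b'))\\&\le\sum_bQ(b)x_b^2\operatorname{tr}(G(b)\bar G)\le\frac{8\chi n^2\ell^2}d.\end{aligned}$$
Lemma 2.4 gives the bound.

**Upper bound.** Give each output $b$ its own set of $k_b=\lceil MQ(b)\rceil$ indices. The total number $K$ of indices lies in $[M,2M]$. The referee sends $Z\sim P$, and a user receiving $b$ picks one of its indices uniformly. Let $\pi_z$ be the resulting law of $J$ given $Z=z$. Then
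$$\|\pi_z\|^2=\sum_bN(b\mid z)^2/k_b\le\chi/M=:\omega^2.$$

Fix $F$ with $|F|\le K/1000$. Call $b$ *bad* if $Q(b)<1/(200M)$ or if more than half of its indices lie in $F$. The bad outputs have $Q$-mass at most $1/200+2|F|/M<1/100$. By (7) and Markov's inequality, with probability at least $0.98$ they contribute at most $\chi/2$ to $\sum_bN(b\mid Z)^2/Q(b)=\chi$.

Every other output has $k_b\le201MQ(b)$. On that event, therefore,
$$\sum_{j\notin F}\pi_Z(j)^2\ge\sum_{b\text{ not bad}}\frac{N(b\mid Z)^2}{2k_b}\ge\frac{\omega^2}{804}.$$
Proposition 4.1 applies with $\omega\sqrt K\ge\sqrt\chi$. Theorem 2.3 supplies the other term of the minimum. ∎

## 5 Short messages

When a user cannot report her guess, the referee cannot discard wrong guesses. Their signals could then cancel the signal from correct ones. We remove this interference with orthogonal sign patterns across users.

**Proposition 5.1.** *For every $\ell\ge1$, $n^*=O\big(d^{3/2}/(\varepsilon^2\sqrt\Gamma)\big)$. If $\ell\ge2\lceil\log d\rceil$, then $n^*=O\big(d^{3/2}/(\ell\varepsilon^2\sqrt\Gamma)\big)$.*

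*Proof.* Take a tagged code attaining $\Gamma$.

For the second claim, recall that its success probability is at least its score. Lemma 2.2 gives $K'$ codewords, each decoded correctly with probability at least $\omega$, where $K'\omega^2\ge\Gamma/4$. Send one of these uniformly, and redirect guesses outside this set arbitrarily. Apply Proposition 4.1 with $\pi_i(j)=\omega\mathbf 1\{j=i\}$.

For the first claim, let $w_i(a)=\Pr[J=i\mid I=i,A=a]$, taken to be zero when undefined. Let $\bot$ be the tag contributing least to the score, and reset $w_i(\bot)=0$ for all $i$. Since $L\ge2$, the numbers
$$\eta_i:=\mathbb E[w_i(A)^2\mid I=i]=\mathbb E[w_i(A)\mathbf 1\{J=i\}\mid I=i]$$
average to at least half the score. By Lemma 2.2, after relabeling, $\eta_i\ge\omega$ for all $i\le K'$, where $K'\omega^2\ge\Gamma/16$.

Apply Lemma 3.1 with $K'$. Let $t$ be the least power of two exceeding $16000K'\sqrt D/(\xi\omega\varepsilon^2)$. Since $t>K'$, a Hadamard matrix provides vectors $\sigma_1,\dots,\sigma_{K'}\in\{\pm1\}^t$ orthogonal to each other and to the all-ones vector. The protocol is as follows.

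1. The referee sends $z_I$ for a uniform $I\in[K']$.
2. User $(c,k)\in[D]\times[t]$ runs the decoder to obtain $(J,A)$. If $J\le K'$, she sets $S=\sigma_J(k)\,\mathrm{sign}((R_JX)_c)$. Otherwise $S$ is a fair random sign.
3. She sends $Y_{c,k}=A$ if $S=1$, and $Y_{c,k}=\bot$ if $S=-1$. This takes $\ell$ bits.
4. The referee computes $U_c=\frac2t\sum_k\sigma_I(k)\,w_I(Y_{c,k})$. A second set of users provides $U'$.

Condition on $I$. Since $2w_I(Y)=w_I(A)(1+S)$, orthogonality gives
$$\begin{aligned}\mathbb EU_c&=\frac1t\sum_k\sigma_I(k)\Big(\mathbb E\,w_I(A)+\sum_{j\le K'}\sigma_j(k)\,\mathbb E[w_I(A)\mathbf 1\{J=j\}]\,\psi(R_j\mu)_c\Big)\\&=\eta_I\,\psi(R_I\mu)_c.\end{aligned}$$
The coordinates of $U$ are independent, with variance at most $4\eta_I/t$. Thus $\|\Sigma\|_F\le4\eta_I\sqrt D/t\le\tau/1000$, where $\tau=\xi\eta_I^2\varepsilon^2/(4K')$.

By (6) and Lemma 2.1, the error is at most $1/1000+1/100$. The number of users is $2Dt=O\big(d^{3/2}/(\varepsilon^2\omega\sqrt{K'})\big)$. ∎

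## 6 From protocols to codes

An arbitrary user need not guess the seed. She may, for instance, measure a combination of directions suited to many possible seeds. The next lemma turns any such strategy into a list decoder, and then into a tagged code with fewer codewords. Put $\Lambda=2(\ell+\log d)$.

**Lemma 6.1 (Code extraction).** *There is an absolute constant $C$ such that, for every user $k$, every $K\le d/\ell$, all seeds $z_1,\dots,z_K$, and all orthogonal projections $P_1,\dots,P_K$ onto mutually orthogonal subspaces,*
$$\sum_{i=1}^K\operatorname{tr}(P_iH_k(z_i))\le C\Lambda\sqrt{K\Gamma}.$$

*Proof.* Draw $I$ uniformly from $[K]$, then $B\sim N(\cdot\mid z_I)$, and independently $X\sim\mathcal G(0,\mathbb I_d)$. Let $A$ be the user's message and let $m=\mathbb E[X\mid A,B]$.

For a random variable $f$, write $\|f\|_*=\|\mathbb E[f\mid I,A]\|$. This seminorm is monotone on nonnegative variables and is at most $\|f\|$. Since $\mathbb E[X\mid I,A]=\mathbb E[m\mid I,A]$,
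$$\frac1K\sum_i\operatorname{tr}(P_iH_k(z_i))=\mathbb E\big\|\mathbb E[P_Im\mid I,A]\big\|^2\le\big\|\,\|P_Im\|_2\big\|_*^2.\tag{8}$$

**Step 1: truncation.** Applying (4) conditionally on $B$ gives $\Pr[\|m\|_2^2>u]\le Le^{-u/2}$. As $Le^{-\Lambda/2}\le1/d$, integration yields
$$\mathbb E\big[\|m\|_2^2\,\mathbf 1\{\|m\|_2^2>\Lambda\}\big]\le(\Lambda+2)/d\le2\Lambda/K.$$

**Step 2: lists.** Let $R$ range over the powers of two in $[2,K]$. If $\|m\|_2^2\le\Lambda$, define $\mathcal L_R=\{i:\|P_im\|_2^2>\Lambda/R\}$. Otherwise let $\mathcal L_R$ be empty. The list depends only on $(A,B)$, and orthogonality gives $|\mathcal L_R|\le R$. Considering the least $R$ with $I\in\mathcal L_R$, if there is one, shows that
$$\|P_Im\|_2\le\|m\|_2\mathbf 1\{\|m\|_2^2>\Lambda\}+\sqrt{2\Lambda/K}+\sum_R\sqrt{2\Lambda/R}\ \mathbf 1\{I\in\mathcal L_R\}.\tag{9}$$

**Step 3: a subcode for each list size.** Fix $R$ and set $K'=\lceil K/(2R)\rceil$. Draw $i_1,\dots,i_{K'}$ independently and uniformly from $[K]$, and use the codewords $z_{i_1},\dots,z_{i_{K'}}$. On receiving $B$, the decoder simulates the user on a fresh $X$. Its tag is her message $A$. Its guess $J$ is the first $j$ with $i_j\in\mathcal L_R$, or $1$ if there is none.

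Let $I'$ be the transmitted index, and put $I=i_{I'}$. Then $(I,B,A)$ has the same law as before, and the other $K'-1$ draws are independent of it. One of them falls in the list with probability at most $(K'-1)R/K\le1/2$. Therefore
$$\Pr[J=I'\mid I,A]\ge\tfrac12\Pr[I\in\mathcal L_R\mid I,A].$$
The pair $(I,A)$ is a function of the code, $I'$ and $A$. By Jensen's inequality, the expected score of the random code is thus at least $\frac14\|\mathbf 1\{I\in\mathcal L_R\}\|_*^2$. Every such score is at most $\sqrt{\Gamma/K'}$, so
$$\|\mathbf 1\{I\in\mathcal L_R\}\|_*\le2(2R\Gamma/K)^{1/4}.$$

Substituting into (9), and using $1/K\le\sqrt{\Gamma/K}$, we obtain
$$\big\|\,\|P_Im\|_2\big\|_*\le2\sqrt{2\Lambda/K}+2\sqrt{2\Lambda}\,(2\Gamma/K)^{1/4}\sum_RR^{-1/4}=O\big(\sqrt\Lambda\,(\Gamma/K)^{1/4}\big).$$
The lemma follows from (8). ∎

We now find one subspace that is poorly observed under every seed.

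**Proposition 6.2.** *For every protocol there is a subspace $V$ of dimension at least $d/2$ with*
$$\max_z\|H(z)|_V\|_F=O\big(n\Lambda\log d\,\sqrt{\Gamma/d}\big).$$

*Proof.* Let $\tau=4Cn\Lambda\sqrt{\Gamma\log d/d}$, with $C$ from Lemma 6.1. For as long as possible, select a seed $z$ and a subspace $E$ that is orthogonal to all earlier selections and satisfies
$$\dim E\ge\ell,\qquad\operatorname{tr}(H(z)|_E)>\tau\sqrt{\dim E}.$$

Suppose $K$ of the selected subspaces have dimension in $[D,2D)$. Then $K\le d/\ell$. Summing Lemma 6.1 over the users gives $K\tau\sqrt D\le Cn\Lambda\sqrt{K\Gamma}$, so $KD\le d/(16\log d)$. There are at most $2\log d$ dyadic ranges. The selected subspaces therefore have total dimension at most $d/4$. Let $V_0$ be their orthogonal complement.

For any $V\subseteq V_0$ and any $z$, the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $H(z)|_V$ satisfy
$$\lambda_1+\dots+\lambda_j\le\tau\sqrt j\qquad(\ell\le j\le\dim V).\tag{10}$$
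Hence $\sum_{j>\ell}\lambda_j^2\le\sum_{\ell<j\le d}\tau^2/j\le\tau^2\log d$. It remains to bound the first $\ell$ eigenvalues.

**Case 1: $\ell<\log d$.** Take $V=V_0$, whose dimension is at least $3d/4\ge\ell$. Then (10) gives $\sum_{j\le\ell}\lambda_j^2\le\tau^2\ell\le\tau^2\log d$.

**Case 2: $\ell\ge\log d$.** Let $K=\lfloor d/\ell\rfloor$. Choose $K$ codewords maximizing the average probability $p$ of correct decoding. The tag can reveal the guess, so $p^2\le\Gamma/K\le2\ell\Gamma/d$. Set $q(b)=\max_iN(b\mid z_i)$, so that $\sum_bq(b)=Kp$.

We use a marginal-gain argument, as in [BF18]. Adding a codeword $z$ raises the sum of the success probabilities by $e=\sum_b(N(b\mid z)-q(b))_+$. Deleting the least successful codeword then retains at least a fraction $K/(K+1)$ of that sum. Optimality gives $\frac K{K+1}(Kp+e)\le Kp$, that is, $e\le p$. By (5),
$$H(z)\preceq\sum_bq(b)G(b)+np\,\mathbb I_d\quad\text{for all }z.$$

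The first matrix on the right has trace at most $2ndp$. So it is at most $8np$ on a subspace $V_1$ of codimension at most $d/4$. On $V=V_0\cap V_1$ we get
$$\sum_{j\le\ell}\lambda_j^2\le\ell(9np)^2\le162\,n^2\ell^2\Gamma/d.\qquad∎$$

## 7 Putting it all together: Theorem 1.4

*Proof of Theorem 1.4.* By Lemma 2.4 and Proposition 6.2, a protocol with error at most $1/10$ has either $n>d/(200\varepsilon^4)$ or
$$n\Lambda\log d\,\sqrt{\Gamma/d}=\Omega(d/\varepsilon^2).$$
In both cases $n=\Omega(n_0/\log d)$.

For the upper bound, use the first part of Proposition 5.1 if $\ell<2\lceil\log d\rceil$, and the second part otherwise. Together with Theorem 2.3, this gives $n^*=O(n_0\log d)$. ∎

## 8 Binary symmetric noise

To prove Theorem 1.2, we compute $\Gamma$. The converse needs the fact that noise cannot thin out a nonnegative function on most of its own mass.

**Lemma 8.1.** *Let $T$ be the averaging operator on $\{0,1\}^s$ that flips each bit independently with probability $\theta\in[1/s,1/2]$. For every nonzero $g\ge0$,*
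$$\mathbb E[g/Tg]\le1+s\ln s,$$
*where the expectation is under the uniform distribution.*

*Proof.* Normalize so that $\mathbb Eg=1$. Then $Tg\ge s^{-s}$ everywhere. For $u>0$, let $f=g\,\mathbf 1\{Tg<1/u\}$. The operator $T$ is positive semidefinite and fixes constants, so
$$(\mathbb Ef)^2\le\mathbb E[fTf]\le\mathbb E[fTg]\le\mathbb Ef/u.$$
Thus $\mathbb Ef\le\min(1,1/u)$. Integrate over $0<u\le s^s$. ∎

*Proof of Theorem 1.2.* For $r\in[0,\gamma]$, write
$$\kappa=2^{s(1-h(r))},\qquad\pi=2^{-s\Delta(r)},\qquad\Phi(r)=\pi^2\min\{d/\ell,\ \kappa,\ L\kappa\pi\}.$$
Then $2^{s_{\rm eff}}=\max_r\Phi(r)$. We first show that $\Gamma$ equals this maximum up to a factor $\mathrm{poly}(s)$, with constants depending on $\gamma$.

Rounding $r$ down to a multiple of $1/s$ changes $\Phi$ by at most such a factor. So consider $r=t/s$ with $t$ an integer. A noise pattern of weight $t$ has probability $w=\pi2^{-sh(r)}$, and $2^sw=\kappa\pi$. Let $p=\binom stw$ and $v=\binom st2^{-s}$. The estimates $2^{sh(r)}/(s+1)\le\binom st\le2^{sh(r)}$ give
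$$\pi/(s+1)\le p\le\pi,\qquad v\le1/\kappa.$$

**Constructing a code.** Take
$$K=\min\Big\{\lfloor d/\ell\rfloor,\ \big\lceil\min\{\tfrac12,\,p(L-1)\}/v\big\rceil\Big\}$$
independent uniform codewords, with independent uniform tags $a_i\in[L-1]$. If exactly one codeword $z_j$ is at distance $t$ from the received word, the decoder outputs $(j,a_j)$. Otherwise it outputs $(1,L)$.

For a fixed code, set $x=\Pr[J=i,A=a_i\mid I=i]$ and $y=\Pr[A=a_i\mid I=i]$. Over the random code, union bounds give
$$\mathbb Ex\ge p(1-(K-1)v)\ge p/2,\qquad\mathbb Ey\le p+\frac{(K-1)v}{L-1}\le2p.$$
The expected score is at least $\mathbb E[x^2/y]\ge(\mathbb Ex)^2/\mathbb Ey\ge p/8$. Hence $\Gamma\ge Kp^2/64\ge\Phi(r)/\mathrm{poly}(s)$.

**Bounding every code.** Fix a tagged code with $K\le d/\ell$. Split the noise patterns into layers: one for each weight $t\le\gamma s-1$, and a last layer for all larger weights. Let
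$$\eta_t=\mathbb E\big[\Pr[J=I,\ \text{noise in layer }t\mid I,A]^2\big].$$
Minkowski's inequality gives $\sqrt\eta\le\sum_t\sqrt{\eta_t}$. There are at most $s+1$ layers, so it suffices to bound each $K\eta_t^2$.

The quantity $\eta_t$ is at most the probability of decoding correctly with noise in layer $t$. That probability is at most $2^s/K$ times the largest probability of a pattern in the layer.

Patterns in the last layer have probability at most $2^{-sh(\gamma)}/\gamma$. For that layer, $K\eta_t^2\le\min\{K,2^{s(1-h(\gamma))}/\gamma\}\le\Phi(\gamma)/\gamma$. For the other layers,
$$\eta_t\le\pi\qquad\text{and}\qquad K\eta_t\le\kappa\pi.\tag{11}$$
We claim that they also satisfy
$$K\eta_t\le(1+s\ln s)\,L\kappa\pi^2.\tag{12}$$
Together, (11) and (12) give $K\eta_t^2\le(1+s\ln s)\Phi(t/s)$, as required.

To prove (12), fix a tag $a$. Let $\varphi_i(b)=\Pr[J=i,A=a\mid B=b]$ and $q(b)=\sum_i\varphi_i(b)\le1$. Define
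$$u_i=\sum_{b:\,\mathrm{dist}(b,z_i)=t}w\,\varphi_i(b),\qquad y_i=\sum_bN(b\mid z_i)\,q(b),\qquad x_i=u_i/y_i,$$
with $0/0=0$. This tag contributes $S=\sum_ix_iu_i=\sum_ix_i^2y_i$ to $K\eta_t$. We may assume $S>0$.

Let $N_r$ be the channel with flip probability $r=t/s$, and put $g(b)=\sum_ix_i^2N_r(b\mid z_i)$. The channel $N$ is $N_r$ followed by independent flips with probability $\theta=(\gamma-r)/(1-2r)\in[1/s,1/2]$. The second expression for $S$ therefore reads
$$S=\sum_bq(b)\,Tg(b).$$
When $\mathrm{dist}(b,z_i)=t$, we have $w=\pi N_r(b\mid z_i)$, and so $x_iw\le\sqrt{w\pi g(b)}$. The first expression for $S$ and Cauchy–Schwarz now give
$$S^2\le w\pi\Big(\sum_bq(b)\sqrt{g(b)}\Big)^2\le w\pi\,S\sum_b\frac{q(b)g(b)}{Tg(b)}.$$
By Lemma 8.1, $S\le w\pi2^s(1+s\ln s)=\kappa\pi^2(1+s\ln s)$. Summing over the $L$ tags proves (12).

**The number of users.** Let $s_0=\lceil\log d/(1-h(\gamma))\rceil$. For $s\le s_0$, the factors $\mathrm{poly}(s)$ are polylogarithmic in $d$. For $s\ge s_0$, choosing $r=\gamma$ shows that $s_{\rm eff}=\log(d/\ell)$. Since $\Gamma$ is nondecreasing in $s$ and at most $d/\ell$, the estimate at $s_0$ covers this range too. Thus $\Gamma=\widetilde\Theta(2^{s_{\rm eff}})$ for all $s$, and Theorem 1.4 gives the formula for $n^*$.

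**The simplified formula.** If $d\ge\ell2^s$, the term $\log(d/\ell)$ can be dropped. Then
$$s_{\rm eff}=\max_{0\le r\le\gamma}\ \min_{2\le\beta\le3}\big[s(1-h(r)-\beta\Delta(r))+(\beta-2)\ell\big].$$
The bracket is affine in $\beta$. It is concave in $r$, because
$$1-h(r)-\beta\Delta(r)=1+(\beta-1)h(r)+\beta\big(r\log\gamma+(1-r)\log(1-\gamma)\big).$$
We may therefore exchange the maximum and the minimum. With $\alpha=\beta/(\beta-1)$, the last expression has maximum $c_\alpha$, attained at $r=\gamma^\alpha/(\gamma^\alpha+(1-\gamma)^\alpha)\le\gamma$. This proves (2).

The bounds in terms of $c_{3/2}$ follow because $c_\alpha$ increases with $\alpha$. Finally, the maximizer for $\alpha=2$ satisfies $1-h(r)-2\Delta(r)=c_2\ge0$, so $\Delta(r)\le1/2$. For $\ell\ge s/2$, this choice of $r$ gives $s_{\rm eff}\ge sc_2$, and (2) gives the reverse inequality. ∎

**Remark 8.2 (Erasures).** The loss from short messages depends on the type of noise. Suppose each of $s$ bits is erased with probability $\gamma$, and $d\ge\ell2^s$. Let $p_t$ be the probability that exactly $t$ bits survive. Use $\lceil2^{t-1}\rceil$ random codewords, guess a consistent one, and let a one-bit tag say whether it is unique. The expected score is at least $p_t/2$. Since
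$$\sum_tp_t2^{t/2}=\big(\gamma+(1-\gamma)\sqrt2\big)^s=2^{C_2(N)/2},$$
we get $\Gamma\ge2^{C_2(N)}/(8(s+1)^2)$. For this channel, the lower bound of Theorem 1.1 is tight up to powers of $\log d$ even when $\ell=1$.

## A Deferred Proofs

*Proof of Lemma 2.4.* We use Ingster's second-moment method, and control the nonlinear terms by hypercontractivity [OD14, Chapter 9]. The latter states that, for uniform signs $\zeta$ and $p\ge2$,
$$\Big\|\sum_Sa_S\zeta_S\Big\|_p^2\le\sum_S(p-1)^{|S|}a_S^2,\qquad\zeta_S=\prod_{j\in S}\zeta_j.$$

Suppose the conclusion fails for $V$. Put $v=\dim V$, $\sigma^2=\varepsilon^2/v$ and $\delta=1/100$. Then
$$n\varepsilon^2\sigma^2\le\delta,\qquad\sigma^2\|H(z)|_V\|_F\le\delta\quad\text{for all }z.\tag{13}$$
Choose coordinates in which $V$ is spanned by the first $v$ basis vectors. Draw $\mu=\sigma\zeta\in V$ with $\zeta$ uniform in $\{\pm1\}^v$, so that $\|\mu\|=\varepsilon$. Fix a seed $z$.

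**The second moment.** Let $\mathcal E_\zeta$ be the density of $\mathcal G(\mu,\mathbb I_d)$ relative to $\mathcal G(0,\mathbb I_d)$. Let $Y_k$ be the message of user $k$. On $L^2(\mathcal G(0,\mathbb I_d))$, define an operator $M$ by
$$\langle f,Mg\rangle=\sum_k\mathbb E\big[\mathbb E[f(X_k)\mid Y_k]\ \mathbb E[g(X_k)\mid Y_k]\big],$$
with expectations under the null and given $Z=z$. Then $0\preceq M\preceq n$. On linear functions, the quadratic form of $M$ is $H(z)$.

Let $\chi^2$ be the chi-square divergence of the mixture law of the messages from their null law. Given $\mu$ and $z$, the messages are independent. So $1+\chi^2$ is the expectation, over independent $\zeta,\zeta'$, of a product of $n$ nonnegative factors. The $k$-th factor is one plus the $k$-th summand above, with $f=\mathcal E_\zeta-1$ and $g=\mathcal E_{\zeta'}-1$. Hence
$$1+\chi^2\le\mathbb E\,e^\Xi,\qquad\Xi=\langle\mathcal E_\zeta-1,\ M(\mathcal E_{\zeta'}-1)\rangle.$$

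**Decomposing the density.** Expand
$$\mathcal E_\zeta(x)=\prod_{j\le v}e^{-\sigma^2/2}\big(\cosh\sigma x_j+\zeta_j\sinh\sigma x_j\big)=\sum_{S\subseteq[v]}\zeta_Se_S(x).$$
Since $\cosh(\sigma^2)^v\le e^{\varepsilon^2\sigma^2/2}\le1+\varepsilon^2\sigma^2$,
$$\|e_S\|^2=\cosh(\sigma^2)^v\tanh(\sigma^2)^{|S|}\le(1+\varepsilon^2\sigma^2)\,\sigma^{2|S|}.$$
Set $f_{\{j\}}=e_{\{j\}}-\sigma x_j$, and $f_S=e_S$ for $|S|\ge2$. Then $\mathcal E_\zeta-1=\lambda_\zeta+\rho+r_\zeta$, where
$$\lambda_\zeta=\sigma\sum_j\zeta_jx_j,\qquad\rho=e_\emptyset-1,\qquad r_\zeta=\sum_{S\ne\emptyset}\zeta_Sf_S.$$
By parity, $\rho$ and the functions $f_S$ are mutually orthogonal. Using $\langle e_\emptyset,1\rangle=1$ and $\langle e_{\{j\}},x_j\rangle=\sigma$, we obtain
$$\|\rho\|^2\le\varepsilon^2\sigma^2,\qquad\|f_{\{j\}}\|^2\le\sigma^4,\qquad\|\rho\|^2+\|r_\zeta\|^2=e^{\varepsilon^2}-1-\varepsilon^2\le\varepsilon^4.$$

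For every fixed $g$ and $p\ge2$, we claim that
$$\|\langle r_\zeta,g\rangle\|_p\le2p\sigma^2\|g\|.\tag{14}$$
If $p\sigma^2\ge1$, this follows from $\|r_\zeta\|\le1$. Otherwise, hypercontractivity and Bessel's inequality bound the square of the left side by
$$\max_{S\ne\emptyset}\big(p^{|S|}\|f_S\|^2\big)\,\|g\|^2\le2p^2\sigma^4\|g\|^2.$$

**Moments of $\Xi$.** Write
$$\Xi=\langle r_\zeta,M(\mathcal E_{\zeta'}-1)\rangle+\langle M(\lambda_\zeta+\rho),r_{\zeta'}\rangle+\langle\lambda_\zeta+\rho,M(\lambda_{\zeta'}+\rho)\rangle.$$
By $M^2\preceq nM$ and (13),
$$\sigma^4\|M\lambda_\zeta\|^2\le n\sigma^4\varepsilon^2\|H(z)|_V\|_F\le\delta^2.$$
Also, $\sigma^2\|M\rho\|$ and $\sigma^2\|M(\rho+r_\zeta)\|$ are at most $n\varepsilon^2\sigma^2\le\delta$. Conditioning on one sign vector and applying (14), each of the first two terms of $\Xi$ has $p$-norm at most $4p\delta$.

The third term is a polynomial of degree two in $(\zeta,\zeta')$. It has four orthogonal parts:

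- The constant part is $\langle\rho,M\rho\rangle\le n\varepsilon^2\sigma^2\le\delta$.
- The bilinear part has $2$-norm $\sigma^2\|H(z)|_V\|_F\le\delta$.
- Each of the two linear parts has $2$-norm at most $\sigma\big(\|H(z)|_V\|_F\,\langle\rho,M\rho\rangle\big)^{1/2}\le\delta$, by Cauchy–Schwarz for the form $M$.

Its $2$-norm is thus at most $2\delta$, and by hypercontractivity its $p$-norm is at most $2p\delta$.

Altogether, $\|\Xi\|_p\le10p\delta=p/10$ for $p\ge2$. Using $p!\ge(p/e)^p$,
$$\mathbb E\,e^\Xi\le1+\tfrac15+\sum_{p\ge2}(e/10)^p<2.$$
So $\chi^2<1$, and the two laws of the messages are at total variation distance at most $1/2$.

This holds for every $z$, with the same prior on $\mu$. The two error probabilities of any referee therefore sum to at least $1/2$. This contradicts the assumed error of $1/10$. ∎
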